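# A Short Proof of a Corrected Regret Bound for Bandits with Interrupts

Claude

*Autonomous unpublished manuscript*

We revisit the bandit problem with $K$ arms, $L$ interrupt times and time horizon $\tau$ introduced by Cayci, Eryilmaz and Srikant. Their main theorem asserts that the `UCB-BwI` algorithm has $O(K\log\tau+KL)$ regret, with an explicit leading coefficient. **That statement is false as printed, so we prove a corrected version.** No policy attains the printed coefficient, and the regret of `UCB-BwI` can reach $KL\log\tau$. We show that a variant which always waits until the longest plausible interrupt time has $O(K\log\tau+KL)$ regret, under the original moment assumptions and against the optimal adaptive policy. Its leading coefficient is at most the printed one after three necessary corrections. The bandit part of the proof is one chain of inequalities and one sum.

**Keywords:** multi-armed bandits; renewal theory; censored feedback; heavy tails

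## 1 INTRODUCTION

A controller runs tasks of random duration, one at a time, and is paid for those that finish. It may abandon a slow task, so it must learn both which task type to run and how long to wait. Theorem 6.1 of [3] claims that the logarithmic cost of learning does not grow with the number of possible waiting times. A proof of such a claim faces two obstacles.

1. A long wait reveals the outcome of every shorter wait, but this helps only if the long wait comes first. The proof of Lemma B.3 in [3] implicitly assumes this order, which `UCB-BwI` does not enforce.
2. When durations have infinite variance, the expected overshoot of the last task past $\tau$ can be unbounded in $\tau$. The optimal reward then need not be within a constant of a linear function of $\tau$.

We remove the first obstacle by letting the interrupt time of each arm only decrease. We remove the second by using a smoothed renewal function as the benchmark.

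### 1.1 Related Work

The model and the median-of-means rate estimator come from [3], which builds on [2]. The sequel [5] follows a similar proof strategy for other indices, assuming bounded rewards and fourth moments. The bound in [7] assumes bounded durations and has a logarithmic term for each suboptimal pair of arm and waiting time. Reductions of budgeted regret to weighted counts of decisions appear in [9] for bounded costs and in [4] for costs with more than two moments. We also borrow from [4] the clipping of the estimated cost.

Playing the most informative surviving action, and bounding its gap by four confidence widths, is the method of Zhao and Chen [10] for one-sided feedback. We apply it within each arm, and replace their integer program by a direct sum. Appendix A uses the change-of-measure method of [6]. Our need for a floor on the moment parameter parallels the need for a range term in [1].

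### 1.2 Contributions

- We prove the corrected bound (Theorem 5.1) without using any lemma of [3]. Sections 2 through 5.1 contain the whole proof. It needs no count of decisions per interrupt time, no effective sample sizes and no martingale concentration.
- We show that the printed bound must be corrected for every policy (Proposition 5.2), and that the algorithm must also change (Proposition 5.3). The appendices prove only these two propositions.

### 1.3 Notation

We write $x\wedge y$ and $x\vee y$ for the minimum and maximum, $x^+=x\vee0$, and $\log^+x=(\log x)^+$. Unless stated otherwise, constants in $O(\cdot)$ depend only on the parameters $\gamma,u,R_{\max},\mu_{\min},\mu_{\max},b_1$ defined below. They do not depend on $K$, $L$, $\tau$ or the gaps.

## 2 PROBLEM FORMULATION

Each arm $k$ has an iid sequence of tasks, read in order as the arm is pulled. A task has a duration $X^{(k)}>0$ and an independent reward $R^{(k)}\ge0$, and the arms are independent. The interrupt times are $0<b_1<\dots<b_L=\infty$, with $L\ge2$.

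In epoch $n$, a policy uses past feedback to choose a pair $\pi_n$. The pair $a=(k,l)$ takes time $U_a$ and earns $V_a$, where
$$U_a=X^{(k)}\wedge b_l,\qquad V_a=R^{(k)}\,\mathbb I\{X^{(k)}\le b_l\}.$$
The controller sees these values and whether the task finished.

Let $t_n$ be the time remaining when epoch $n$ starts, so that $t_1=\tau$ is the given horizon. Let $\nu$ be the last $n$ with $t_n\ge0$, and let $V_n$ be the reward of epoch $n$. Then
$$Rew_\pi=\sum_{n<\nu}V_n,\qquad \mathrm{OPT}=\sup_\pi\mathbb E[Rew_\pi],\qquad Reg_\pi(\tau)=\mathrm{OPT}-\mathbb E[Rew_\pi].$$

**Assumption 1** (as in [3]). The controller knows $\gamma\in(0,1]$ and positive $u,R_{\max},\mu_{\min}$ such that, with $p=1+\gamma$, every arm satisfies
$$\mathbb E|X-\mathbb EX|^p\le u,\quad \mathbb E|R-\mathbb ER|^p\le u,\quad \mathbb ER\le R_{\max},\quad \mathbb E[X\wedge b_1]\ge\mu_{\min}.$$

Put $\mu_a=\mathbb EU_a$ and $\mu_{\max}=\max_k\mathbb EX^{(k)}$. The pair $a$ has rate $r_a=\mathbb EV_a/\mu_a$ and gap $g_a=r^*-r_a$, where $r^*=\max_a r_a\le R_{\max}/\mu_{\min}$. Let $d^{(k)}$ be the smallest gap in arm $k$, and let $d^{(k)}_{\min}$ be the difference between its two best rates. Set
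$$A=\frac{1+R_{\max}/\mu_{\min}}{\mu_{\min}},\qquad c=(24u)^{1/\gamma}A^{1+1/\gamma}.$$
In this notation, Theorem 6.1 of [3] claims that the regret of `UCB-BwI` is at most
$$\sum_{k:\,d^{(k)}>0}\Big[128c\Big((d_{\min}^{(k)})^{-1/\gamma}+(d^{(k)})^{-1/\gamma}\Big)\log\frac{\tau}{\mu_{\min}}+O\big(L(d^{(k)}_{\min})^{-1/\gamma}\big)\Big]+O(KL).\tag{1}$$

**Lemma 2.1 (Number of Epochs).** *Given the history at the start of an epoch, the expected number of epochs starting within the next $t$ time units, this one included, is at most $h(t)=(t+b_1)/\mu_{\min}$.*

*Proof.* Truncate the durations of these epochs at $b_1$. The truncated durations sum to at most $t+b_1$, and each has conditional mean at least $\mu_{\min}$. Whether an epoch is counted is known when it starts, so taking expectations gives the claim. □

## 3 OPTIMAL POLICY WITH KNOWN STATISTICS

In this section, we bound the regret by the expected total gap $G_\pi=\mathbb E\sum_{n\le\nu}g_{\pi_n}$.

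**Proposition 3.1 (Regret and Gaps).** *Suppose that the optimal pair $a^*$ is unique, and let $g$ be the smallest positive gap. Every policy satisfies*
$$Reg_\pi(\tau)\le\tfrac98\,\mu_{\max}G_\pi+O(g^{-1/\gamma}).$$

*Proof.* **Step 1: A potential with slope close to $r^*$.** Write $U=U_{a^*}$ and $\mu=\mathbb EU$. Let $H(t)=\sum_{j\ge0}\mathbb P(U_1+\dots+U_j\le t)$ for independent copies $U_i$ of $U$. Then
$$H(t)-\mathbb EH(t-U)=\mathbb I\{t\ge0\}.$$
By Lemma 2.1, applied at the first renewal in the interval, $H$ increases by at most $h(x)$ on any interval of length $x$. For $y\ge1$, define
$$\Phi(t)=\frac{r^*\mu}{y}\int_t^{t+y}H(z)\,dz,\qquad \varphi(t)=\frac{r^*\mu}{y}\big(H(t+y)-H(t)\big).$$
Both are nonnegative, and $\Phi$ is an antiderivative of $\varphi$. Averaging the identity for $H$ gives
$$\mathbb E\int_0^U\varphi(t-x)\,dx=\Phi(t)-\mathbb E\Phi(t-U)\le r^*\mu,\tag{2}$$
with equality for $t\ge0$.

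The increment bound gives $|\varphi(t-x)-\varphi(t)|\le r^*\mu\,h(x\wedge y)/y$. So the left side of (2) is within $\mu\eta$ of $\mu\varphi(t)$, where
$$\eta=\frac{r^*}{y}\,\mathbb E[U\,h(U\wedge y)]=O(y^{-\gamma}),$$
because $U(U\wedge y)\le U^py^{1-\gamma}$. Hence $\varphi\le r^*+\eta$ everywhere, and $\varphi\ge r^*-\eta$ on $[0,\infty)$.

Also $\mathbb E(U_a-y)^+\le y^{-\gamma}\mathbb EU_a^p=O(y^{-\gamma})$. We may therefore fix $y=O(g^{-1/\gamma})$ such that $\eta\le g/8$ and $r^*\mathbb E(U_a-y)^+\le g\mu_{\min}/2$ for all $a$.

**Step 2: Telescoping.** For $t\ge0$, let
$$D_a(t)=\Phi(t)-\mathbb E\Phi(t-U_a)-\mathbb EV_a=\mathbb E\int_0^{U_a}\big(\varphi(t-x)-r_a\big)\,dx.$$
By (2), $D_{a^*}(t)=0$. For $a\ne a^*$, Step 1 gives
$$D_a(t)\le\tfrac98 g_a\mu_{\max}\quad(t\ge0),$$
$$D_a(t)\ge(g_a-\eta)\mu_a-r^*\mathbb E(U_a-y)^+\ge0\quad(t\ge y).$$

Fix $z\ge0$, and let $\rho$ be the number of epochs with $t_n\ge z$. The event $\{n\le\rho\}$ is known when epoch $n$ starts, and $\mathbb E\rho<\infty$. Thus
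$$\mathbb E\sum_{n\le\rho}V_n=\Phi(\tau)-\mathbb E\Phi(t_{\rho+1})-\mathbb E\sum_{n\le\rho}D_{\pi_n}(t_n).\tag{3}$$
Taking $z=y$, and applying Lemma 2.1 to the remaining epochs, gives
$$\mathrm{OPT}\le\Phi(\tau)+R_{\max}h(y).$$

Now take $z=0$, so that $\rho=\nu$ and $\Phi(t_{\nu+1})\le\Phi(0)\le R_{\max}h(y)$. Given the past, whether an epoch is the last depends only on its duration, so $\mathbb EV_\nu\le R_{\max}$. Therefore
$$\mathbb E[Rew_\pi]\ge\Phi(\tau)-R_{\max}\big(h(y)+1\big)-\tfrac98\mu_{\max}G_\pi.$$
Subtracting completes the proof. □

## 4 ALGORITHM DESIGN

Since $u$ is only an upper bound, the controller may replace it by $u\vee R_{\max}^p$. We therefore assume, without excluding any instance, that
$$u\ge R_{\max}^p.\tag{4}$$

### 4.1 Concentration of the Rate Estimator

Split the first $mw$ tasks of arm $k$ into $w$ blocks of size $m$. For $a=(k,l)$, let $\bar U$ and $\bar V$ be the medians of the block averages of $U_a$ and $V_a$. Define
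$$\bar r_m(a)=\frac{\bar V}{\bar U\vee\mu_{\min}},\qquad \epsilon_m=\Big(\frac{6u}{m^\gamma}\Big)^{1/p},\qquad \Delta_m=A\epsilon_m.$$

We use two inequalities of von Bahr and Esseen [8]. For $1\le p\le2$, an independent copy $Z'$ of $Z$, and iid symmetric $Z_i$,
$$\mathbb E|Z-Z'|^p\le2\,\mathbb E|Z-\mathbb EZ|^p,\qquad \mathbb E|Z_1+\dots+Z_m|^p\le m\,\mathbb E|Z_1|^p.\tag{5}$$

**Lemma 4.1 (Accuracy).** *With probability at least $1-4e^{-w/7}$, both $|\bar U-\mathbb EU_a|$ and $|\bar V-\mathbb EV_a|$ are at most $\epsilon_m$. In that case $|\bar r_m(a)-r_a|\le\Delta_m$.*

*Proof.* Primes denote independent copies. By (5), $\mathbb E|U_a-U_a'|^p\le\mathbb E|X-X'|^p\le2u$. By (4) and Minkowski's inequality, $\mathbb ER^p\le4u$. With $q=\mathbb P(X\le b_l)$, it follows that
$$\mathbb E|V_a-V_a'|^p=q^2\,\mathbb E|R-R'|^p+2q(1-q)\,\mathbb ER^p\le(8q-6q^2)u\le3u.$$

For a block average $Y$ of either variable, Jensen's inequality, symmetry and (5) give
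$$\mathbb E\big[((Y-\mathbb EY)^+)^p\big]\le\tfrac12\mathbb E|Y-Y'|^p\le\frac{3u}{2m^\gamma}=\frac{\epsilon_m^p}{4}.$$
So each block exceeds its mean by more than $\epsilon_m$ with probability at most $1/4$. The number $B$ of such blocks satisfies
$$\mathbb P(B\ge w/2)\le3^{-w/2}\,\mathbb E3^B\le(3/4)^{w/2}\le e^{-w/7}.$$
Lower deviations are treated in the same way, which proves the first claim.

Clipping $\bar U$ at $\mu_{\min}\le\mu_a$ does not increase its error. Hence $|\bar r_m(a)-r_a|\le(1+r_a)\epsilon_m/\mu_{\min}\le\Delta_m$. □

### 4.2 Monotone UCB-BwI Algorithm

**Definition 4.2 (The Policy $\pi^{\mathtt M}$).** Let $\bar n=h(\tau)$ and $w=\lceil14\log\bar n\rceil$. Each arm has a cutoff $\ell_k$, initially $L$, and an index, initially $+\infty$.

1. In each epoch, pull an arm $k$ of largest index, with interrupt time $b_{\ell_k}$.
2. When the number of pulls of arm $k$ reaches $mw$ for an integer $m\ge1$, compute $\hat r_k=\max_{l\le\ell_k}\bar r_m(k,l)$. Set the index of the arm to $\hat r_k+\Delta_m$. Replace $\ell_k$ by the largest $l\le\ell_k$ with $\bar r_m(k,l)\ge\hat r_k-2\Delta_m$.

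Cutoffs never increase. Every past pull of arm $k$ has therefore revealed $(U_{(k,l)},V_{(k,l)})$ for all $l\le\ell_k$, so step 2 uses only observed data.

## 5 PERFORMANCE ANALYSIS

### 5.1 Regret Upper Bound

Let $\delta_k$ be the smallest positive gap in arm $k$. When the optimal pair is unique, $\delta_k=d^{(k)}$ for a suboptimal arm and $\delta_k=d^{(k)}_{\min}$ for the optimal arm.

**Theorem 5.1 (Corrected Regret Upper Bound).** *Suppose that Assumption 1 and (4) hold, and that the optimal pair is unique. For all $\tau>0$,*
$$Reg_{\pi^{\mathtt M}}(\tau)\le\mu_{\max}\sum_{k=1}^K\frac{128\,c}{\delta_k^{1/\gamma}}\,\log^+\frac{\tau}{\mu_{\min}}+O(KL).$$

*Proof.* Call a computed estimate *wrong* if $|\bar r_m(a)-r_a|>\Delta_m$.

**Step 1: Before the first wrong estimate.** The cutoff of arm $k$ never falls below its best interrupt index $l^*$, because at each update
$$\hat r_k\le r_{(k,l^*)}+\Delta_m\le\bar r_m(k,l^*)+2\Delta_m.$$
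So the index of the optimal arm is at least $r^*$. If arm $k$ is pulled after exactly $m\ge1$ of its updates, then
$$r^*\le\hat r_k+\Delta_m\le\bar r_m(k,\ell_k)+3\Delta_m\le r_{(k,\ell_k)}+4\Delta_m.\tag{6}$$
That pull has gap at most $4\Delta_m$. For $m=0$, the gap is at most $r^*\le\Delta_1$ by (4). Each value of $m$ accounts for at most $w$ pulls of the arm.

Let $M=(4\Delta_1/\delta_k)^{1+1/\gamma}\ge1$, so that $4\Delta_m=\delta_k(M/m)^{\gamma/p}$. Pulls with $m>M$ have gap below $\delta_k$, hence zero. Since $\gamma/p\le1/2$, the gaps incurred on arm $k$ sum to at most
$$w\delta_k\sqrt M\Big(1+\sum_{1\le m\le M}m^{-1/2}\Big)\le2w\delta_kM=8wc\,\delta_k^{-1/\gamma}.\tag{7}$$

**Step 2: After the first wrong estimate.** Let $N=\lceil2\bar n\rceil$. By Lemma 2.1 and Markov's inequality, the run outlasts each further $N$ epochs with conditional probability at most $1/2$. Hence $\mathbb P(\nu>wN)\le2^{-w}$.

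The first $wN$ epochs involve only estimates with $m\le N$. By Lemma 4.1, a wrong estimate occurs during the run with probability at most
$$2^{-w}+4KLNe^{-w/7}=O(KL/\bar n).$$
At most $\bar n$ epochs follow it in conditional expectation, each with gap at most $r^*$. They contribute $O(KL)$ to $G_{\pi^{\mathtt M}}$.

Now put $\Gamma=\sum_k\delta_k^{-1/\gamma}\ge g^{-1/\gamma}$. Proposition 3.1, (7) and $\frac98\cdot8\cdot14=126$ give
$$Reg_{\pi^{\mathtt M}}(\tau)\le\mu_{\max}c\,\Gamma\Big(126\log^+\frac{\tau}{\mu_{\min}}+O(1)\Big)+O(KL).$$
This proves the claim for $\tau$ above some $\tau_0=O(1)$. For smaller $\tau$, the regret is at most $R_{\max}h(\tau_0)=O(1)$. □

*Remark 1 (Ties).* Only Proposition 3.1 uses uniqueness. With several optimal pairs, use $\Phi(t)=r^*t^+$ in (3), for which $D_a(t)=g_a\mu_a-r^*\mathbb E(U_a-t)^+$. Taking $z=0$ proves the theorem with $r^*\tau$ in place of OPT, omitting arms with no positive gap. Taking $z=y$, and applying Lemma 2.1 on unit intervals, gives
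$$\mathrm{OPT}\le r^*\tau+O(1+g^{-1/\gamma})+r^*h(1)\sum_{j\ge0}\max_{a:\,g_a=0}\mathbb E(U_a-j)^+.$$
The series converges if the optimal pairs have durations of finite variance. In that case, ties add only a constant to the bound.

### 5.2 Regret Lower Bounds

The next result accounts for each way in which Theorem 5.1 asks for more, or gives less, than (1).

**Proposition 5.2 (Necessity of the Corrections).** *No policy satisfies Theorem 5.1 on all instances after any one of the following changes:*

- *(a) dropping condition (4);*
- *(b) dropping the factor $\mu_{\max}$;*
- *(c) dropping the optimal arm from the sum;*
- *(d) allowing arbitrary ties between optimal arms.*

*Moreover, no policy satisfies (1), even with additive terms that depend on the instance.*

The proof is in Appendix A. The factor in (b) and the term in (c) both occur in intermediate formulas of [3], but not in its theorem. Even with these corrections, the original algorithm does not achieve the claimed order.

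**Proposition 5.3 (Regret of the Original Algorithm).**

*(a) Under the hypotheses of Theorem 5.1, `UCB-BwI` has regret*
$$O\Big((1+\log h(\tau))\sum_{a\ne a^*}g_a^{-1/\gamma}\Big).$$

*(b) Fix $u\ge1000$ and any $L$ above an absolute constant. For all large $K$, there is an instance satisfying those hypotheses on which `UCB-BwI` has regret at least $KL\log\tau$ at $\tau=36K^2$. The parameters $\gamma,R_{\max},\mu_{\min},\mu_{\max},b_1$ are absolute constants, and all nonzero $d^{(k)}$ and all $d^{(k)}_{\min}$ exceed $1/10$.*

The proof is in Appendix B.

## 6 CONCLUSIONS

The $O(K\log\tau+KL)$ regret announced in [3] is achievable with $1+\gamma$ moments, although not by the algorithm proposed there. When interrupt times only decrease, all remaining choices within an arm share one sample. The cost of learning then follows from (6) and (7).

## A PROOF OF PROPOSITION 5.2

For bounded durations and rewards, Wald's identity gives $\mathbb E[Rew_\pi]=r^*\tau-\mathbb E\sum_{n\le\nu}g_{\pi_n}\mu_{\pi_n}+O(1)$. Therefore
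$$Reg_\pi(\tau)=\mathbb E\sum_{n\le\nu}g_{\pi_n}\mu_{\pi_n}+O(1),\tag{8}$$
where the constant depends only on those bounds and on $r^*$.

For (a)–(c), take $\gamma=1$ and let constants depend on the instances. Consider finitely supported instances $P,Q$ whose feedback laws differ only at one pair $a$, which is suboptimal under $P$ and uniquely optimal under $Q$. Suppose that each outcome of $a$ is at least $\theta$ times as likely under $Q$ as under $P$.

Let $T$ count the pulls of $a$, and put $s=2\mathbb E_PT$. Then $P(T\le s)\ge1/2$, so $Q(T\le s)\ge\theta^s/2$. If both regrets are $O(\log\tau)$, then (8) gives $s=O(\log\tau)$ and, since $\nu=\Omega(\tau)$, also $\tau\theta^s=O(\log\tau)$. Consequently, under $P$,
$$\liminf_{\tau\to\infty}\frac{Reg_\pi(\tau)}{\log\tau}\ge\frac{g_a\mu_a}{2\log(1/\theta)}.\tag{9}$$

**(a), (b).** Take two arms with $X\equiv\lambda$, interrupt times $\{\lambda/2,\infty\}$, $\mu_{\min}=\lambda/2$ and $R_{\max}=3\lambda$. Arm 2 pays $2\lambda$. Under $P$, arm 1 pays $\lambda$. Under $Q$, it pays $\lambda$ with probability $\theta\le1/4$ and $3\lambda$ otherwise.

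The right side of (9) is $\lambda/(2\log(1/\theta))$. The coefficients of $\log\tau$ in (1), and in Theorem 5.1 without the factor $\mu_{\max}=\lambda$, are absolute multiples of $u/\lambda^2$. For (a), take $\lambda=1$, $u=4\theta$ and $\theta$ small. For (b), take $\theta=1/4$, $u=9\lambda^2$ and $\lambda$ large. Either choice also refutes (1).

**(c).** Take one arm with $R\equiv1$ and interrupt times $\{1,\infty\}$. Let $X$ take the values $1,2,5$ with probabilities $(\frac12,0,\frac12)$ under $P$ and $(\frac12,\frac38,\frac18)$ under $Q$. Interrupting has rate $1/2$. Waiting has rate $1/3$ under $P$ and $8/15$ under $Q$. So (9) applies with $\theta=1/4$, whereas the empty sum would give bounded regret.

**(d).** Take $\gamma=3/4$, $R\equiv1$, interrupt times $\{1/2,\infty\}$, and two arms with $X$ uniform on $\{1,2\}$. Some arm is run without interruption at most $(\tau+2)/3$ times in expectation.

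Give that arm an atom of mass $\theta=\tau^{-7/4}$ at $10\tau$, and adjust its other masses by $O(\tau\theta)$ to keep the mean $3/2$. Assumption 1 and (4) hold with parameters independent of $\tau$. The squared Hellinger distance per task is $O(\tau^{-3/2})$, and there are at most $2\tau+1$ epochs. So the expected number of uninterrupted runs of this arm is still at most $(1/3+o(1))\tau$.

The policy's expected overshoot past $\tau$ is then at most $2+(10/3+o(1))\theta\tau^2$. Always waiting on the modified arm gives expected overshoot at least $9\tau\cdot\theta\cdot2\tau/3=6\theta\tau^2$. By Wald's identity, the regret is at least $2/3$ of the difference, minus $1$. This is $\Omega(\tau^{1/4})$. □

## B PROOF OF PROPOSITION 5.3

We first recall `UCB-BwI`. It begins by pulling every pair once. After $n$ epochs, the pair $(k,l)$ has $s$ samples, one from each pull of $(k,l')$ with $l'\ge l$. These samples are an initial segment of an iid sequence, since each is selected before it is seen.

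The index of the pair is $\bar V/\bar U+\Delta(\epsilon_{n,s})$, where
$$\Delta(x)=\frac{A\mu_{\min}x}{\mu_{\min}+x},\qquad \epsilon_{n,s}^p=12u\Big(\frac{\Lambda_n}{s}\Big)^\gamma,\qquad \Lambda_n=32\log\big(\sqrt2e^{1/16}(n+1)^2\big).$$
A pair of largest index is pulled. Equations (18) and (28) of [3] correspond to confidence level $(n+1)^{-4}$. The medians thus use $W_n\wedge\lfloor s/2\rfloor$ equal blocks of the largest possible size (one block if $s=1$), where
$$W_n=\lfloor1+32\log(n+1)\rfloor\le\Lambda_n/2.$$

**(a).** If $s\ge2W_n$, the block size is $m\ge s/\Lambda_n$, so $\epsilon_m\le\epsilon_{n,s}$. Fix $a\ne a^*$. By Lemma 4.1, outside an event of probability $8ne^{-W_n/7}\le8n^{-3}$, the medians of $a$ and $a^*$ have error at most $\epsilon_{n,s}$ for all $2W_n\le s\le n$. We argue outside this event.

The index of $a^*$ is at least $r^*$. Indeed, if $s\ge2W_n$, then with $\epsilon=\epsilon_{n,s}$,
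$$\bar V/\bar U\ge r^*-\frac{(1+r^*)\epsilon}{\mu_{a^*}+\epsilon}\ge r^*-\Delta(\epsilon).$$
If $s<2W_n$, then $\epsilon_{n,s}\ge R_{\max}$ by (4), and $\Delta(R_{\max})=R_{\max}/\mu_{\min}\ge r^*$.

Suppose that $a$ has $s\ge Cg_a^{-1-1/\gamma}\log(n+1)$ samples, for a large enough $C=O(1)$. Then $s\ge2W_n$ and $\epsilon_{n,s}\le\mu_{\min}/2$, and its index is at most $r_a+3A\epsilon_{n,s}<r^*$.

Since $\mathbb E\log\nu\le\log h(\tau)$, the expected number of pulls of $a$ is at most $Cg_a^{-1-1/\gamma}\log h(\tau)+O(1)$. Proposition 3.1 gives the claim.

**(b).** On every arm, let $X=1$ with probability $1/4$ and $X=36$ otherwise. Arm 1 pays $2$ and the others pay $1$. Take $b_1=1$, distinct $b_2,\dots,b_{L-1}\in[2,3]$, $\gamma=\mu_{\min}=1$ and $R_{\max}=3$.

The unique optimal pair is $(1,1)$, and every pair of an arm $k\ge2$ has $g_a\mu_a\ge1/4$. All estimates lie in $[0,2]$, and all bonuses are below $4$. If $s<4W_n$, then $\epsilon_{n,s}^2\ge6u$, so the bonus exceeds $4-1/18$.

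Fix $k\ge2$. Let $s_l(n)$ and $T_l(n)$ be the numbers of samples and pulls of $(k,l)$ after $n$ epochs. For $n\ge KL$,
$$s_{l-1}(n)-s_l(n)=T_{l-1}(n)\ge1.$$

*Step 1: The estimates jump at $3W_n$ samples.* For $4\le s<3W_n$, there are at least $s/3$ blocks, each of size two. If $l<L$, a block has no reward with probability $9/16$. If $l=L$, its average duration is at least $18$ with probability $15/16$. By Hoeffding's inequality, for a given $s$ the estimate is at most $1/18$ for all such block counts, except with probability $O(e^{-\kappa s})$. Here all constants, including $\kappa>0$, are absolute.

Call a pull after initialization *exceptional* if its pair has $s<3W_n$ and an estimate above $1/18$. Each $(l,s)$ is pulled at most once, and $s\ge L-l+1$. The expected number of exceptional pulls of arm $k$ is therefore at most
$$\sum_{l=1}^L\sum_{s\ge L-l+1}O(e^{-\kappa s})\le c_0$$
for an absolute constant $c_0$.

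For $3W_n\le s<4W_n$, blocks have size three. If $l<L$, a block contains a reward with probability $37/64$, and $\bar U\le3$. Call $l<L$ *good* if its estimate is at least $1/9$ whenever $s$ is in this range. Hoeffding's inequality, summed over block counts $W\ge W_{KL}$, shows that $l$ is good with probability $1-o(1)$ as $K\to\infty$.

*Step 2: Every pair reaches the jump.* For $2\le l\le L$, let $n_l$ be the first $n\ge KL$ with $s_l(n+1)\ge3W_{n+1}$. For large $K$, we have $s_l(KL)<3W_{KL}$. Until $n_l$, the index of $(k,l)$ exceeds $3$, so every pulled pair has bonus above $1$ and hence $O(\log n)$ samples. Only $O(KL\log K)$ such pulls fit in the first $K^2$ epochs. Thus $n_l<K^2$ for large $K$.

*Step 3: The pairs are explored separately.* At $n=n_l$, we have $s_l(n)=3W_n-1$, and the next pull is of some $(k,l')$ with $l'\ge l$. In particular, the times $n_l$ are distinct.

Suppose that this pull is not exceptional and that $l-1$ is good. If $T_{l-1}(n)\le W_n$, then $3W_n\le s_{l-1}(n)<4W_n$, so the index of $(k,l-1)$ exceeds $4+1/18$. The pulled pair has index below $4+1/18$, which is a contradiction. Hence $T_{l-1}(n)>W_n\ge32\log K$.

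In expectation, this holds for at least $(L-1)(1-o(1))-c_0\ge L/2$ values of $l$. The first $K^2$ epochs end by $\tau=36K^2$. By (8), the regret is at least
$$\tfrac14(K-1)\cdot\tfrac L2\cdot32\log K-O(1)\ge KL\log\tau$$
for large $K$. □
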